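# Tight Space Complexity of the Coin Problem with a Coarse Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

The coin problem is to decide, with success probability $2/3$, whether independent coins show heads with probability $\frac12+\beta$ or $\frac12-\beta$. Braverman, Garg and Zamir proved that for read-once branching programs of length $n$, the required width jumps from logarithmic to polynomial at $\beta\approx n^{-1/3}$.

We show that their threshold is governed by how often the program changes its transition rule, however many coins it reads. A program of **any length** whose layers form $T$ runs of identical layers needs width $\Omega((\beta^{-3}/T)^{1/6})$, even if it is randomized. For every fixed $\eta>0$ and all $T\le\beta^{-3+\eta}$, deterministic programs match this bound up to a constant factor. Their length is exponential in their width.

We also show that the threshold is $T^{-1/3}$ for programs of period $T$ and length at most $2^{T^{o(1)}}$. The same holds for programs of such length written as boundedly nested loops of total size $T$.

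## 1 Introduction

**The coin problem.** A read-once branching program (ROBP) of width $w$ is a streaming algorithm with $w$ memory states and a free clock. The clock lets it use a different transition rule, or *layer*, for each coin. We ask how much of this freedom is needed to detect a bias $\beta$.

A *run* is a maximal block of consecutive identical layers. A program with $T$ runs is a machine whose clock ticks $T-1$ times, at moments chosen by its designer, before it is told to stop. Between ticks it may read arbitrarily many coins.

**Prior results.** Hellman and Cover [HC70] showed that a machine with one fixed rule needs $\Omega(1/\beta)$ states to have small error in the long run. With a free clock and unlimited samples, constantly many states suffice [Cov69]. For length $n$, Brody and Verbin [BV10] and Steinberger [Ste13] bounded the smallest detectable bias at small widths. Braverman, Garg and Woodruff [BGW20] proved a polynomial width lower bound at $\beta\approx n^{-1/2}$.

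The closest work is that of Braverman, Garg and Zamir [BGZ21]. They showed that width $O(\log n)$ suffices for $\beta\ge n^{-1/3+\epsilon}$, and that width $\Omega(\beta^{-3}/n)$ is necessary. This lower bound says nothing once $n\ge\beta^{-3}$, even for a program that changes its rule only a few times.

| Programs | Sufficient width | Necessary width |
|---|---|---|
| Length $n$ | $O(\log n)$ if $\beta\ge n^{-1/3+\epsilon}$ [BGZ21] | $\Omega(\beta^{-3}/n)$ [BGZ21] |
| $T$ runs, any length | $O_\eta((\beta^{-3}/T)^{1/6})$ if $T\le\beta^{-3+\eta}$ **[New]** | $\Omega((\beta^{-3}/T)^{1/6})$ **[New]** |
| Period $T$, length at most $2^{T^{o(1)}}$ | $O(\log T)$ if $\beta\ge T^{-1/3+\epsilon}$ [BGZ21] | $T^{\Omega(\epsilon)}$ if $\beta\le T^{-1/3-\epsilon}$ **[New]** |

**New upper bound.** With $T$ runs and width $w\ge T^{\Omega(1)}$, we detect bias of order $1/(w^2T^{1/3})$. The factor $w^2$ does not contradict [HC70], because a run ends at a prescribed time and the program can exploit that.

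**New lower bound.** We prove that, for the purposes of the bound of [BGZ21], a run of any length counts as at most $w^5$ layers. This removes the dependence on the number of coins and shows that the bias above is optimal.

**Main theorems.** Throughout, $c,C>0$ denote absolute constants that may change from line to line.

**Theorem 1.1.** *Suppose a possibly randomized program of width $w$, with runs of lengths $t_1,\dots,t_T$, solves the coin problem for bias $\beta$. Then*
$$w\sum_{k=1}^T\min\{t_k,w^5\}\ \ge\ c\,\beta^{-3}.$$
*In particular, $w=\Omega((\beta^{-3}/T)^{1/6})$.*

The left side is at most $wn$, so this contains the width bound of [BGZ21]. It also gives their Theorem 1.2 with $n$ replaced by $T\le n$: if $\beta\le T^{-1/3-\epsilon}$, then width $\Omega(T^{\epsilon/2})$ is necessary at every length.

**Theorem 1.2.** *For all integers $d,T\ge1$ and all $\beta\in(0,\frac12]$, some deterministic program with at most $T$ runs and width*
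$$O\big(d\,T^{1/(3d)}+3^d(\beta^{-3}/T)^{1/6}\big)$$
*solves the coin problem for bias $\beta$.*

Taking $d=\lceil 6/\eta\rceil$ gives matching bounds.

**Corollary 1.3.** *Fix $\eta>0$. For $1\le T\le\beta^{-3+\eta}$, the least width that solves the coin problem with at most $T$ runs and unrestricted length is $\Theta_\eta((\beta^{-3}/T)^{1/6})$.*

In this range, one bit of memory is worth six bits of clock. The optimal programs are exponentially long. If the length must be $O_\eta(\beta^{-3})$, we obtain width $O_\eta((\beta^{-3}/T)^{1/3})$ (Remark 4.4). That determines the number of memory bits up to a constant factor, but not the exponent of the width.

The last theorem allows whole blocks of layers to be repeated. The size and depth of a description by nested loops are defined in Section 3.

**Theorem 1.4.** *Suppose a possibly randomized program of width $w$ and length $n$ has a description of size $T$ and depth $d$, and solves the coin problem for bias $\beta$. Then*
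$$\beta^{-3}\le T\,\big(Cw^7\log_2^5(2nw)\big)^{d+1}.$$

**Other related work.** Berg, Ordentlich and Shayevitz [BOS24] survey finite-memory inference. Recent papers study the coin problem in communication models [DS26, KJ26]. Entrywise perturbation bounds for stationary distributions of Markov chains appear in [OC93, TVW15]. We need such a bound at an arbitrary finite time, with no mixing assumption.

## 2 Proof Overview

### 2.1 Overview of the Upper Bound

We reuse three ingredients of [BGZ21, Section 4]: an absorbing counter, its flattening to effective width one, and recursive composition. They amplify bias by about $T^{1/3}$ using $T$ calls to a subroutine.

Our subroutine has four runs and amplifies by about $w^2$. It travels around a cycle and loses one time step whenever it sees a long block of ones. Testing for such blocks is a classical device [Cov69, BV10], and it gains one factor of $w$. The position on the cycle at a prescribed time reveals the number of lost steps, which gains the other.

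### 2.2 Overview of the Lower Bound

We bound the derivative of the acceptance probability in two stages.

First we treat one run, with transition matrix $P$. Each entry of $P^t$ has derivative $O(w)$, uniformly in $t$, and entries below $1/w$ have almost proportionally smaller derivatives. The proof uses a discrete form of Tanaka's local-time argument and the exchangeability of excursions from a state.

Then we add up the runs. We charge each run to the growth of two bounded potentials of the conditional acceptance probability: its second moment, and the mean distance between two independent copies. This pair of potentials comes from the maximum overhang bound of Paterson, Peres, Thorup, Winkler and Zwick [PPTWZ09]. It is related to the count of particle collisions in [BGZ21].

### 2.3 Outline of the paper

Section 3 gives definitions. Sections 4, 5 and 6 prove Theorems 1.2, 1.1 and 1.4, respectively.

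## 3 Preliminaries

A *layer* is a pair $(A^0,A^1)$ of stochastic $w\times w$ matrices. On input bit $b$, the state moves according to $A^b$. A *program* consists of a start state, $n\ge1$ layers and a set of accepting states. It is *deterministic* if all entries are $0$ or $1$. An ordinary ROBP has this form once the nodes in each layer are numbered and padded. Our lower bounds hold for every numbering.

Let $\mathrm{acc}(p)$ be the acceptance probability on independent $\mathrm{Ber}(p)$ bits. The program *solves the coin problem for bias $\beta$* if $\mathrm{acc}(\frac12+\beta)\ge\frac23$ and $\mathrm{acc}(\frac12-\beta)\le\frac13$. It *maps bias $\beta$ to bias $b$* if $\mathrm{acc}(\frac12\pm\beta)=\frac12\pm b$. Output bias at least $\frac16$ therefore suffices.

A layer has transition matrix $P=(1-p)A^0+pA^1$. Its derivative $P'=A^1-A^0$ has zero row sums, and
$$|P'(x,y)|\le4P(x,y)\qquad\text{for }p\in[\tfrac14,\tfrac34].\tag{1}$$

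A *description of depth $0$* is a sequence of layers. A *description of depth $d$* is a sequence of items, each either a layer or a loop "repeat $B$ exactly $t$ times", where $B$ has depth less than $d$. Its *size* is the number of layers written down, ignoring repetition counts. A program of period $T$ has a description of depth $1$ and size at most $2T$.

Finally, let
$$\omega(r)=\int_0^{\min\{r,1\}}\ln(1/z)\,dz .$$
Thus $\omega(r)=r\ln(e/r)$ for $0<r\le1$, and $\omega(r)=1$ for $r\ge1$. This function is concave and nondecreasing, with $\omega(0)=0$ and $\omega(r)\ge\min\{r,1\}$.

## 4 Coin Problem Upper Bound

### 4.1 Counters and Composition

The two lemmas here adapt the constructions of [BGZ21]. We include proofs in order to track runs. We say that a program has *effective width one* if each layer fixes all states but one.

**Lemma 4.1.** *For each $k\ge1$, there are two deterministic programs of width $2k+1$ that map every bias $b\in[0,\frac12]$ to a bias at least $\min\{kb/3,\frac16\}$. The first has one run and length $2k^2+1$. The second, $C_k$, has effective width one and length at most $3k^3$.*

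*Proof.* The first program runs a $\pm1$ walk $Z$ from $0$, absorbed at $\pm k$, for $m=2k^2+1$ steps. It accepts if $Z_m>0$. Since $m$ is odd, $Z_m\ne0$, so the program is symmetric. The case $b=\frac12$ is immediate.

For $b<\frac12$, reflecting paths gives $\Pr[Z_s=z]=\rho^z\Pr[Z_s=-z]$, where $\rho=\frac{1+2b}{1-2b}\ge e^{4b}$. Hence
$$\mathbb E Z_{s+1}^2-\mathbb E Z_s^2=\Pr[|Z_s|<k]+4b\,\mathbb E[Z_s;|Z_s|<k]\ge\Pr[|Z_s|<k].$$
Summing over $s<m$ gives $\Pr[|Z_m|<k]\le k^2/m<\frac12$. The output bias is therefore at least
$$\tfrac14\cdot\frac{\rho^k-1}{\rho^k+1}\ge\tfrac14\tanh(2bk)\ge\min\{kb/3,\tfrac16\}.$$

To obtain $C_k$, replace each step by at most $k$ layers, one for each unabsorbed position of the current parity. Only that position moves in its layer. A move changes parity, so an unabsorbed walk moves exactly once per original step. ∎

**Lemma 4.2.** *Let $B$ be a deterministic program with $r$ runs that maps bias $\beta$ to bias $b\ge0$. Let $k\ge3$ and $d\ge1$. Then some deterministic program maps $\beta$ to a bias at least $\min\{(k/3)^db,\frac16\}$. Its width exceeds that of $B$ by $d(2k+1)$. Its length and its number of runs are at most $(9k^3)^d$ times those of $B$.*

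*Proof.* Take the disjoint union of the state sets of $C_k$ and $B$. Replace each layer of $C_k$, whose moving state is $v$, by the following:

1. One layer that sends $v$ to the start of $B$ and fixes all other states.
2. The layers of $B$, extended by the identity on the states of $C_k$.
3. One layer that sends the rejecting and accepting states of $B$ to the $0$-successor and $1$-successor of $v$, and fixes the states of $C_k$.

The result has at most $3k^3(r+2)\le9k^3r$ runs, and the same calculation bounds its length. Its acceptance probability is $\mathrm{acc}_{C_k}(\mathrm{acc}_B(p))$. Repeat the construction $d$ times and apply Lemma 4.1. ∎

### 4.2 A Delay Line

**Lemma 4.3.** *There are constants $c_1,h_0>0$ for which the following hold.*

*(a) For every integer $h\ge h_0$ and every $0<\beta\le h^{-2}$, a deterministic program with at most four runs and width $6h$ maps bias $\beta$ to a bias at least $c_1h^2\beta$.*

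*(b) For every $\beta\in(0,\frac12]$, a deterministic program with one run and width $O(\beta^{-1/2})$ solves the coin problem.*

*Proof.* Consider an automaton that repeats the following *lap*. It passes through $h$ idle states. It then spends exactly $h$ steps checking whether the next $h$ bits are all ones. If they are, it spends one extra step. This uses $h+(2h-1)+1=3h$ states. Idle states reject and all others accept.

Laps are independent. Each has length $2h+1$ with probability $q=p^h$, and length $2h$ otherwise. Set
$$\mu=\lfloor(h/100)^2\rfloor,\qquad N=2^h\mu,$$
and stop at time $2hN+\mu$. Let $Y_m\sim\mathrm{Bin}(m,q)$ count the long laps among the first $m$. Lap $N+1$ starts at time $2hN+Y_N$. Consequently,
$$\text{if }|Y_N-\mu|<h,\text{ the automaton accepts exactly when }Y_N>\mu.\tag{2}$$

*(a)* Let $g(p)$ be the acceptance probability, and suppose $|p-\frac12|\le h^{-2}$. For large $h$,
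$$|Nq-\mu|=\mu\,|(2p)^h-1|\le4\mu/h\le\sqrt\mu .$$
Acceptance depends only on which of the first $2N$ laps are long. Differentiating the product measure gives
$$g'(p)=\frac{h}{p(1-q)}\operatorname{Cov}(\mathbf 1_{\rm accept},Y_{2N}).$$
By the local limit theorem for the binomial distribution, for large $h$,
$$\operatorname{Cov}(\mathbf 1_{Y_N>\mu},Y_{2N})=Nq(1-q)\Pr[\mathrm{Bin}(N-1,q)=\mu]\ge\sqrt\mu/5 .$$
By (2), the two indicators differ with probability at most $\mathbb E(Y_N-\mu)^2/h^2\le3\cdot10^{-4}$. Also $\operatorname{Var}Y_{2N}\le4\mu$. By Cauchy–Schwarz, the two covariances differ by at most $\sqrt\mu/25$. Hence $g'(p)\ge c_1h^2$ throughout the interval.

We symmetrize in the manner of von Neumann. Run the automaton and store its answer. Run it again on fresh, complemented bits. If the answers differ, output the first. Otherwise output the next input bit. This takes four runs and $6h$ states, and maps $\beta$ to the bias
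$$\tfrac12\big(g(\tfrac12+\beta)-g(\tfrac12-\beta)\big)+\beta\Pr[\text{the answers agree}]\ \ge\ c_1h^2\beta .$$

*(b)* Take $h=\lfloor20\beta^{-1/2}\rfloor$. As $\beta\to0$, at $p=\frac12\pm\beta$ we have
$$\mathbb EY_N=\mu\pm(8+o(1))\sqrt\mu,\qquad\operatorname{Var}Y_N=(1+o(1))\mu,\qquad h\ge100\sqrt\mu .$$
Chebyshev's inequality and (2) show that the automaton succeeds whenever $\beta$ is below some constant. For larger $\beta$, use the first program of Lemma 4.1 with constant $k$. ∎

### 4.3 Proof of Theorem 1.2

Let $Q=\beta^{-3}/T$ and $h=\lceil\max\{h_0,C_13^dQ^{1/6}\}\rceil$, where $C_1$ is a large constant. If $\beta h^2>1$, then Lemma 4.3(b) gives one run and width $O(h)$.

Otherwise $1\ge\beta h^2\ge C_1^2\,9^d\,T^{-1/3}$, so $(T/4)^{1/3}\ge9^d$. Put
$$k=\big\lfloor9^{-1/3}(T/4)^{1/(3d)}\big\rfloor .$$
Then $k\ge4$, $\;4(9k^3)^d\le T$, and $(k/3)^d\ge9^{-d}(T/4)^{1/3}$.

Apply Lemma 4.2 to the program of Lemma 4.3(a). The result has at most $T$ runs and width $6h+d(2k+1)$. Its output bias is at least $\frac16$, because
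$$(k/3)^d\,c_1h^2\beta\ \ge\ 4^{-1/3}c_1C_1^2\ \ge\ \tfrac16 .\qquad∎$$

**Remark 4.4.** Let $T\le\beta^{-3+\eta}$ and $d=\lceil6/\eta\rceil$. In place of the delay line, use the first program of Lemma 4.1 with parameter $h=\lceil C9^dQ^{1/3}\rceil$. The same calculation gives width $O_\eta(Q^{1/3})$ and length $O(Th^2)=O_\eta(\beta^{-3})$. If $T$ is too small for $k\ge4$, then $T=O_\eta(1)$, and the counter with parameter $\lceil1/(2\beta)\rceil$ suffices alone.

## 5 Coin Problem Lower Bound

Let $P$ be a stochastic $w\times w$ matrix. Let $H$ have zero row sums and satisfy $|H(x,y)|\le P(x,y)$. The derivative of $P^t$ in direction $H$ is
$$D_t=\sum_{s=0}^{t-1}P^sHP^{t-1-s}.$$
Sections 5.1 and 5.2 prove the following estimate.

**Lemma 5.1.** *For all $t$ and all states $x,j$,*
$$|D_t(x,j)|\le Cw\,\omega\big(wP^t(x,j)\big).$$

### 5.1 Perturbing one state

By linearity, it suffices to prove $|D_t(x,j)|\le C\omega(wP^t(x,j))$ when only one row $i$ of $H$ is nonzero. We may also assume $x=i$. Indeed, let $\alpha(\sigma)$ be the probability that the chain started at $x$ first visits $i$ at time $\sigma\ge0$. Then
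$$D_t(x,j)=\sum_{\sigma\le t}\alpha(\sigma)D_{t-\sigma}(i,j),\qquad\sum_{\sigma\le t}\alpha(\sigma)P^{t-\sigma}(i,j)\le P^t(x,j),$$
and Jensen's inequality for $\omega$ gives the general case.

So let $X$ be the chain started at $i$, and put $\zeta_s=H(X_s,X_{s+1})/P(X_s,X_{s+1})$. We have $|\zeta_s|\le1$, and $\zeta_s=0$ unless $X_s=i$. Moreover,
$$D_t(i,j)=\sum_{s<t}\mathbb E[\zeta_s;X_t=j].$$
Define
$$\Gamma(t,j)=\sum_{s<t}\big|\mathbb E[\zeta_s;X_t=j]\big| .$$

Let $a_y(s)$ be the probability that the chain started at $y$ avoids $y$ at times $1,\dots,s$, with $a_y(0)=1$. Set
$$J_y(t)=\sum_{s<t}a_y(s),\qquad G_y(t)=\sum_{s<t}P^s(y,y).$$
Decomposing by the last visit to $y$ gives
$$\sum_{s=0}^mP^{m-s}(x,y)\,a_y(s)\le1,\quad\text{with equality when }x=y.\tag{3}$$
Summing the equality over $0\le m\le2t-2$ yields
$$J_y(t)\,G_y(t)\le2t.\tag{4}$$

**Lemma 5.2.** *For all $t$ and $j$, we have $\Gamma(t,j)\le2\min\{1,\ J_j(t)P^t(i,j)\}$.*

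*Proof.* Let $V_s(y)=P^{t-s}(y,j)$. Then $M_s=V_s(X_s)$ is a martingale with mean $P^t(i,j)$. For $z\ge0$, put $\phi_s(z)=\mathbb E\min\{M_s,z\}$. Each $\phi_s$ is nonnegative, concave and nondecreasing. Conditional Jensen gives $\phi_{s+1}\le\phi_s$.

Write $\gamma_s=|\mathbb E[\zeta_s;X_t=j]|=P^s(i,i)\,|(HV_{s+1})(i)|$. Keeping only the loss on the event $X_s=i$, we get
$$\phi_s(V_s(i))-\phi_{s+1}(V_s(i))\ \ge\ \tfrac12P^s(i,i)\sum_yP(i,y)\,|V_{s+1}(y)-V_s(i)|\ \ge\ \tfrac12\gamma_s.\tag{5}$$
The last step uses $\sum_yH(i,y)=0$ and $|H|\le P$.

To sum these losses, we build an auxiliary population that always has unit mass at the level $V_s(i)$. Let $\nu(\tau)$ be the probability that $X$ first visits $j$ at time $\tau\ge0$. Define
$$W_s(y)=\sum_{\tau=0}^{t-s}\nu(\tau)P^{t-s-\tau}(y,j),\qquad m_s(y)=\sum_{r=0}^sa_j(r)P^{s-r}(j,y).$$
These satisfy
$$W_s(j)=V_s(i),\qquad PW_{s+1}\le W_s,\qquad m_s(j)=1,\qquad m_{s+1}=m_sP+a_j(s+1)\mathbf 1_j .$$
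The first identity is the first-visit decomposition, and the third is (3).

Let $\Phi_s=\sum_ym_s(y)\phi_s(W_s(y))$. Concavity and monotonicity of $\phi_{s+1}$, followed by (5) at $y=j$, give
$$0\le\sum_y(m_sP)(y)\,\phi_{s+1}(W_{s+1}(y))\le\sum_ym_s(y)\,\phi_{s+1}(W_s(y))\le\Phi_s-\tfrac12\gamma_s .$$
The first sum equals $\Phi_{s+1}-a_j(s+1)\phi_{s+1}(V_{s+1}(i))$, and $\Phi_0=\phi_0(V_0(i))$. Telescoping, and using nonnegativity of that sum at $s=t-1$, gives
$$\Gamma(t,j)\le2\sum_{s<t}a_j(s)\,\phi_s(V_s(i)).$$
The bound $\phi_s\le P^t(i,j)$ gives one half of the lemma. The bound $\phi_s(V_s(i))\le P^{t-s}(i,j)$, together with (3), gives the other. ∎

### 5.2 Rare targets: proof of Lemma 5.1

Let $\varepsilon=P^t(i,j)$. If $\varepsilon=0$, then $D_t(i,j)=0$. If $w\varepsilon\ge1$, Lemma 5.2 suffices. Otherwise set $k=\lceil\log_2(1/(w\varepsilon))\rceil\ge1$, so that $2^{-k}\le w\varepsilon$. It remains to prove
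$$|D_t(i,j)|=O(kw\varepsilon).$$
Since $|D_t(i,j)|\le t\varepsilon$, we may assume $t\ge3k$. Put $b=\lfloor t/(3k)\rfloor\ge t/(6k)$.

Call a state $y$ *heavy* if $J_y(t)\le24kw$, and *light* otherwise. If $j$ is heavy, Lemma 5.2 again suffices. So assume that $j$ is light.

By (4), every light state has $G_y(t)\le b/(2w)$. From any start, a given light state is therefore visited at most $b/(2w)$ times in expectation during any $b$ consecutive times. By Markov's inequality, $b$ consecutive states are all light with probability at most $\frac12$.

**Claim 5.3.** *Let $\theta\ge0$ satisfy $\theta+kb\le t$. Let $F_1,F_2,\dots$ be disjoint subevents of $\{X_t=j\}$, each determined by $X_{\theta+kb},\dots,X_t$. Then*
$$\sum_m\sum_{s<\theta}\big|\mathbb E[\zeta_s;F_m]\big|\le50\,kw\varepsilon .$$

*Proof.* Fix an integer $r\in[\theta,\theta+b)$, and let $I=[r,r+(k-1)b)$. Split each $F_m$ according to the last time $r'\in I$ at which the state is heavy, and the state $y$ at that time. If there is no such time, put $r'=r$ and split according to $y=X_r$.

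Every piece has the form $\{X_{r'}=y\}\cap F$, where $F$ is determined by $X_{r'},\dots,X_t$. Discard pieces of probability zero. By the Markov property, a piece contributes at most
$$\Gamma(r',y)\Pr[F\mid X_{r'}=y].$$
For a piece with a heavy time, Lemma 5.2 bounds this by $48kw$ times the probability of the piece. These pieces contribute at most $48kw\varepsilon$ in total.

For the other pieces we use $\Gamma\le2$. Let $L(y,z)$ be the probability, starting from $y$, that the first $(k-1)b$ states are light and the next state is $z$. These pieces contribute at most
$$2\sum_{y,z}L(y,z)\,P^{t-r-(k-1)b}(z,j).$$
The matrix $L$ does not depend on $r$, and its row sums are at most $2^{-(k-1)}$. Since $j$ is light, the last factor has average at most $1/(2w)$ over the $b$ choices of $r$. For some $r$, the expression is therefore at most $2\cdot2^{-k}\le2w\varepsilon$. ∎

Let $t_0=t-kb\ge2kb$. Claim 5.3, with $\theta=t_0$ and the single event $\{X_t=j\}$, bounds the terms of $D_t(i,j)$ with $s<t_0$.

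For the remaining terms, let $F_m$ be the event that $X_t=j$ and the last visit to $i$ in $[0,t]$ is at time $m$. Only $m\ge t_0$ matters. On $F_m$, the path up to time $m$ is a sequence of complete excursions from $i$. Each excursion carries one value $\zeta_s$, at its first step.

Reverse the order of these excursions, still traversing each one forwards. This is a probability-preserving involution of $F_m$. It turns the excursions that start at or after $t_0$ into those that end by time $m-t_0$. The latter are exactly the excursions that start before $m-t_0$, with at most one exception. Allowing also for the term $\zeta_m$, and using $m-t_0\le kb$, we obtain
$$\Big|\sum_{t_0\le s<t}\mathbb E[\zeta_s;F_m]\Big|\le2\Pr[F_m]+\sum_{s<kb}\big|\mathbb E[\zeta_s;F_m]\big| .$$
The events $F_m$ with $m\ge t_0$ are determined by $X_{2kb},\dots,X_t$. Claim 5.3 thus applies with $\theta=kb$. Altogether,
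$$|D_t(i,j)|\le100kw\varepsilon+2\varepsilon .$$
This proves Lemma 5.1. ∎

### 5.3 Adding up the runs

**Lemma 5.4.** *Let $R_1,\dots,R_N$ be stochastic $w\times w$ matrices. Let $E_1,\dots,E_N$ have zero row sums and satisfy*
$$|E_k(x,y)|\le\lambda_k\,\omega\big(\sigma_kR_k(x,y)\big)$$
*for some $\lambda_k,\sigma_k>0$. For every probability row vector $\pi$ and every $f\in[0,1]^w$,*
$$\sum_k\big|\pi R_1\cdots R_{k-1}E_kR_{k+1}\cdots R_Nf\big|\le18\Big(2w\sum_k\lambda_k^3\sigma_k^2\Big)^{1/3}.$$

*Proof.* Let $Y_0,\dots,Y_N$ be the chain with initial law $\pi$ and transition matrices $R_k$. Put $f_k=R_{k+1}\cdots R_Nf$ and $M_k=f_k(Y_k)$. This is a martingale with values in $[0,1]$. Let $M'$ be an independent copy, and set
$$v_k=\mathbb E(M_k-M_{k-1})^2,\qquad g_k=\mathbb E|M_k-M'_k|-\mathbb E|M_{k-1}-M'_{k-1}| .$$
Then $\sum_kv_k\le1$ and $\sum_kg_k\le1$.

Fix $k$, and drop it from $R,E,\lambda,\sigma$. Let $u$ be the law of $Y_{k-1}$, and let $c_x=f_{k-1}(x)$. The $k$-th term is the absolute value of
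$$\sum_{x,y}u_xE(x,y)\,(f_k(y)-c_x).$$
For each $y$, form two *classes* of states $x$: those with $c_x>f_k(y)$ and those with $c_x<f_k(y)$. For such a class $S$, write $\delta_x=|c_x-f_k(y)|$ and define
$$v_S=\sum_{x\in S}u_xR(x,y)\delta_x^2,\qquad g_S=\sum_{\substack{x,x'\in S\\ \delta_{x'}\le\delta_x}}u_xR(x,y)\,u_{x'}\delta_{x'} .$$

Over the $2w$ classes, $\sum_Sv_S=v_k$. We claim that $\sum_Sg_S\le g_k$. Jensen's inequality, applied to the step of $M'$, gives
$$g_k\ge\sum_{x,x'}u_xu_{x'}\Big(\sum_yR(x,y)\,|f_k(y)-c_{x'}|-|c_x-c_{x'}|\Big).$$
If $c_x>c_{x'}$, the bracket equals $2\sum_yR(x,y)(c_{x'}-f_k(y))_+$. The case $c_x<c_{x'}$ is symmetric. If $c_x=c_{x'}$, the bracket equals $\sum_yR(x,y)|f_k(y)-c_{x'}|$. In each case it dominates the coefficient of $u_xu_{x'}$ contributed by the pair $(x,x')$ to $\sum_Sg_S$. This proves the claim.

For $0<r\le1$, let $S_r=\{x\in S:\sigma R(x,y)>r\}$. For $z\ge0$, let $F(z)=\sum_{x\in S_r,\ \delta_x>z}u_x$. Then
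$$\int_0^\infty2zF(z)\,dz\le\frac\sigma r\,v_S,\qquad\int_0^\infty F(z)^2\,dz\le\frac{2\sigma}r\,g_S .$$
We use an inequality of Carlson type. For every $Z>0$, splitting the integral at $Z$ gives
$$\int F\le\Big(Z\int F^2\Big)^{1/2}+\frac1Z\int zF .$$
Optimizing $Z$ yields
$$\sum_{x\in S_r}u_x\delta_x=\int F\le2(\sigma/r)^{2/3}(v_Sg_S)^{1/3}.$$
Multiply by $\ln(1/r)$ and integrate over $r\in(0,1]$. Since $\int_0^1r^{-2/3}\ln(1/r)\,dr=9$, we obtain
$$\sum_{x\in S}u_x\delta_x\,|E(x,y)|\le18\,\lambda\sigma^{2/3}(v_Sg_S)^{1/3}.$$
Hölder's inequality, summed over all $k$ and all classes, finishes the proof. ∎

### 5.4 Proof of Theorem 1.1

The theorem is trivial for $\beta>\frac14$. Otherwise, the mean value theorem gives $p\in[\frac14,\frac34]$ with $\mathrm{acc}'(p)\ge1/(6\beta)$. Write $\mathrm{acc}(p)$ as a matrix product, grouping the layers as follows.

- A run of length $t\le w^5$ contributes $t$ separate factors. By (1), their derivatives satisfy the hypothesis of Lemma 5.4 with $\lambda=4$ and $\sigma=1$.
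- A longer run contributes one factor $P^t$. By Lemma 5.1 with $H=P'/4$, its derivative satisfies the hypothesis with $\lambda=O(w)$ and $\sigma=w$.

A run of length $t$ thus adds $O(\min\{t,w^5\})$ to $\sum\lambda^3\sigma^2$. The product rule and Lemma 5.4 give
$$\frac1{6\beta}\le C\Big(w\sum_k\min\{t_k,w^5\}\Big)^{1/3}.\qquad∎$$

## 6 Periodic Clocks and Nested Loops

For a stochastic matrix $B(p)$ with positive entries, define
$$K(B)=\max_{x,y}\frac{|B'(x,y)|}{B(x,y)}$$
at a fixed value of $p$.

**Lemma 6.1.** *Let $B=B_1\cdots B_N$, where the factors are stochastic $w\times w$ matrices with positive entries. If every entry of $B$ is at least $e^{-\Lambda}$, then*
$$K(B)^3\le8w\Lambda^2\sum_kK(B_k)^3 .$$

*Proof.* Fix $x,y$, and put $\ell=\ln(1/B(x,y))\le\Lambda$. Let $V_k(z)=(B_{k+1}\cdots B_N)(z,y)$. Start the chain $Y$ at $x$ and condition on $Y_N=y$. The conditioned chain moves from $z$ to $z'$ at step $k$ with probability $B_k(z,z')\rho(z')$, where $\rho(z')=V_k(z')/V_{k-1}(z)$.

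Let $q_{k,z}$ be the conditional probability that $Y_{k-1}=z$, and set $\eta_{k,z}=\sum_{z'}B_k(z,z')|\rho(z')-1|$. Since $B_k'$ has zero row sums, the product rule gives
$$\frac{|B'(x,y)|}{B(x,y)}\le\sum_{k,z}K(B_k)\,q_{k,z}\,\eta_{k,z}.\tag{6}$$

Under the conditioning, $U_k=\ln V_k(Y_k)$ goes from $-\ell$ to $0$. Its increment $\xi$ at $(k,z)$ has mean $\kappa_{k,z}$, which is a Kullback–Leibler divergence. Pinsker's inequality gives $\kappa\ge\eta^2/2$. Therefore $\sum q\kappa=\ell$ and $\sum q\eta^2\le2\ell$.

Take an independent copy $U'$. The process $|U-U'|$ starts and ends at zero. By Jensen's inequality, its conditional drift is always at least $-\kappa-\kappa'$. When the two chains are in the same state, the drift is
$$\mathbb E|\xi-\xi'|\ \ge\ \mathbb E\xi_+-\kappa\ \ge\ \eta/2-\kappa,$$
where we used $\rho\ln\rho\ge\rho-1$. Summing gives $\sum q^2\eta\le4\ell$. Now apply Hölder's inequality to (6), writing $q\eta=(q\eta^2)^{1/3}(q^2\eta)^{1/3}$. ∎

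**Proof of Theorem 1.4.** We may assume $\beta\le\frac14$. Modify every layer so that, with probability $1/(12n)$, it jumps to a uniformly random state. This preserves the loop structure and changes each acceptance probability by at most $\frac1{12}$. Hence $\mathrm{acc}'(p)\ge1/(12\beta)$ for some $p\in[\frac14,\frac34]$.

Every entry of a nonempty product of layers is now at least $1/(12nw)$. Put $\Lambda=1+\ln(12nw)$. We have three bounds:

- A layer has $K\le4$, by (1).
- A loop has $K(B^t)\le Cw^2\Lambda\,K(B)$, by Lemma 5.1 with $H=B'/K(B)$. (The case $K(B)=0$ is trivial.)
- A sequence of items obeys Lemma 6.1.

By induction on the depth, the matrix of the whole program satisfies $K^3\le T(Cw^7\Lambda^5)^{d+1}$. Since $\mathrm{acc}'(p)\le K$, the theorem follows. ∎

For constant depth and $n\le2^{T^{o(1)}}$, bias $\beta\le T^{-1/3-\epsilon}$ therefore requires width $T^{\Omega(\epsilon)}$. Conversely, the program of [BGZ21, Theorem 1.1] has length $T$ and width $O(\log T)$, and handles $\beta\ge T^{-1/3+\epsilon}$.

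Some restriction on the length is necessary here. The Tribes program [BV10] has constant width, period $T$ and length $T2^T$, and it detects bias $C/T$.

## References

[BGW20] M. Braverman, S. Garg and D. P. Woodruff. The coin problem with applications to data streams. FOCS 2020.

[BGZ21] M. Braverman, S. Garg and O. Zamir. Tight space complexity of the coin problem. FOCS 2021.

[BOS24] T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225.

[BV10] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. FOCS 2010.

[Cov69] T. M. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics* 40, 1969.

[DS26] A. Diddapur and P. Sawettamalya. The communication complexity of the coin problem. arXiv:2610.16830.

[HC70] M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics* 41, 1970.

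[KJ26] H. Kazemi and V. Jog. Tight information complexity of the coin problem in the broadcast model. arXiv:2608.02776.

[OC93] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65, 1993.

[PPTWZ09] M. Paterson, Y. Peres, M. Thorup, P. Winkler and U. Zwick. Maximum overhang. *American Mathematical Monthly* 116, 2009. arXiv:0707.0093.

[Ste13] J. Steinberger. The distinguishability of product distributions by read-once branching programs. CCC 2013.

[TVW15] E. Thiede, B. Van Koten and J. Weare. Sharp entrywise perturbation bounds for Markov chains. *SIAM Journal on Matrix Analysis and Applications* 36, 2015. arXiv:1410.1431.
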